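# A DEGREE-FREE BARNA THEOREM FOR THE RESTRICTED INEXACT NEWTON-TYPE METHOD WITH SHORTEST STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the restricted inexact Newton-type method from starting points far from any solution, where it may switch between branches of the generalized equation. We treat the inclusion $f(x)\in C$, where $f$ is a real polynomial, $C\subseteq\mathbb R$ is closed, and all complex solutions are real. With shortest steps and prescribed forcing terms at most $2/3$, the method converges from almost every starting point. Between any two solutions, the proportion of starting points needing more than $k$ steps to reach a region of geometric convergence is at most $K\lambda^k$. For finite $C$, the exceptional set has Hausdorff dimension at most $1-\beta_0$. The constants $K$, $\lambda<1$ and $\beta_0>0$ are absolute, and this uniformity appears to be new even for Newton's method. Examples show that the convergence statement fails for every restriction parameter $\eta>1$, and for some forcing terms bounded away from one. For exact steps on real-rooted quadratic branches with a common leading coefficient, we show that the sharp condition for global convergence is $\eta<2$.

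*Mathematics subject classification:* 49J53, 65H04, 65K10, 37E05.

*Key words:* Generalized equation, Restricted inexact Newton-type method, Real-rooted polynomial, Barna's theorem, Global convergence.

## 1. Introduction

Let $f:X\to Y$ be a differentiable function between Banach spaces, and let $F:X\rightrightarrows Y$ have closed graph. The generalized equation

$$0\in f(x)+F(x) \tag{1.1}$$

goes back to Robinson [13]. Newton's method for (1.1) linearizes $f$ and leaves $F$ unchanged. Dontchev [5] showed that, near a metrically regular solution, it generates at least one convergent sequence. Dontchev and Rockafellar [6] obtained an inexact version, extending the method of Dembo et al. [4].

The linearized problem may have many solutions. Rashid [11], following Rashid and Yuan [12], therefore admits only steps of nearly minimal length. We use his method with an inexactness set of residual type. Given forcing terms $\theta_k\in[0,1)$, fixed in advance, put $\rho(x):=d(0,f(x)+F(x))$ and

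$$\Lambda_k(x):=\big\{s:\ (f(x)+f'(x)s+F(x+s))\cap\mathbb B(0,\theta_k\rho(x))\ne\emptyset\big\}.$$

**Algorithm 1.1** (Restricted inexact Newton-type method [11])

Step 1. Take $\eta\ge1$ and a point $x_0$, and set $k:=0$.

Step 2. Stop if $0\in\Lambda_k(x_k)$.

Step 3. Take any $s_k\in\Lambda_k(x_k)$ with $\|s_k\|\le\eta\,d(0,\Lambda_k(x_k))$.

Step 4. Set $x_{k+1}:=x_k+s_k$, increase $k$ by one, and return to Step 2.

A sequence that stops is continued as a constant sequence.

The theorems of [11] are local or semilocal, but its numerical example is global in character. There $f(x)=x^2-x-4$, $F(x)=\{-2x,-3\}$, $\eta=3$ and $x_0=1.1$. The first step is several units long, and each of the two branches is iterated separately. The algorithm itself is not tied to a branch: both exact steps from $x_0$, about $-7.61$ and $5.74$, pass Step 3. This suggests a question. *If the branches are polynomials with real roots and the algorithm is free to switch between them, does it converge from almost every starting point, and how soon does it settle down?*

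For one branch and exact steps, convergence is the content of Barna's theorem [1]: Newton's method for a polynomial with simple real roots converges from almost every real point. In degree at least four the exceptional set contains a Cantor set. Wong [16] allowed multiple roots, and the dynamics was studied further in [7, 14, 15]; see [3] for a survey. Niamsup [10] gave upper and lower bounds for the Hausdorff dimension of the exceptional set. These works treat one polynomial at a time. We know of no decay rate, and no dimension bound below one, that holds for all degrees and all root configurations.

We answer the question under the following hypothesis, which covers parallel affine branches after their common slope is absorbed into $f$.

**(H)** *$X=Y=\mathbb R$, $f$ is a real polynomial of degree $n\ge2$, and $F\equiv-C$ for a nonempty closed set $C\subseteq\mathbb R$. For each $c\in C$, all roots of $f-c$ are real.*

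For example, $f$ may be a Chebyshev polynomial and $C$ any nonempty closed subset of $[-1,1]$. Multiple roots are allowed, so metric regularity is not assumed.

For $\eta=1$ and $\theta_k\le2/3$, Theorem 3.1 gives convergence almost everywhere, an exponential tail for the length of the irregular initial phase and, for finite $C$, a dimension bound below one. The constants in these two bounds do not depend on $f$, $n$, $C$ or the forcing terms. They are far from realistic, so for exact steps and an interval $C$ we also prove the explicit rate $0.95^k$, at the cost of a factor of order $n$. Nonparallel branches, such as those of the example in [11], are treated only in degree two.

The proof uses the self-concordance of $-\log|f-c|$, a notion due to Nesterov and Nemirovskii [9]. It also uses a recursion modelled on the inequality of Lasota and Yorke [8] and on Chernov's growth lemmas [2].

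Section 2 collects notation and elementary facts. Section 3 contains the convergence analysis. Section 4 treats quadratic branches and gives the counterexamples, and Section 5 concludes.

## 2. Notations and Preliminary Results

In Sections 2 and 3 we assume (H) and $\eta=1$. Let $S:=f^{-1}(C)$ be the solution set, and put $\delta(x):=d(x,S)$ and $\gamma_k:=1-\theta_k$. We write $|E|$ for Lebesgue measure and $\mathcal L(E):=\int_E dx/\delta(x)$.

Let $x\notin S$. A *target* of $x$ is a point of $C$ nearest to $f(x)$. If $f'(x)=0$, then $\Lambda_k(x)=\emptyset$. Otherwise, since $d(f(x)+f'(x)s,C)\ge\rho(x)-|f'(x)s|$, the shortest elements of $\Lambda_k(x)$ are

$$s=\gamma_k\sigma,\qquad \sigma:=\frac{c-f(x)}{f'(x)},\qquad c\text{ a target of }x.$$

Put $\ell(x):=|\sigma|=\rho(x)/|f'(x)|$, and $\ell:=0$ on $S$.

Fix a target $c$, and let $r_1,\dots,r_n$ be the roots of $h:=f-c$. With $h$ fixed, define the following functions of $x$:

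$$p:=-\frac{h'}{h}=\sum_i\frac1{r_i-x}=\frac1\sigma,\qquad m:=(p')^{-1/2},\qquad z:=\frac{|\sigma|}{m},\qquad a_i:=\frac{\sigma}{r_i-x}.$$

**Lemma 2.1.** *The following statements hold.*

(i) $\sum a_i=1$ *and* $\sum a_i^2=z^2=1-hf''/(f')^2$.

(ii) $m\le\min_i|r_i-x|$ *and* $|m'|\le1$.

(iii) $\sigma'=-z^2$ *and* $|\sigma''|\le2z^2(1+z)/m$.

(iv) *If $y=x+\gamma\sigma$ and $h(y)\ne0$, then*

$$\frac{h(y)}{h(x)}=\prod_i(1-\gamma a_i),\qquad \sigma p(y)=\sum_i\frac{a_i}{1-\gamma a_i},\qquad \sigma^2p'(y)=\sum_i\frac{a_i^2}{(1-\gamma a_i)^2}.$$

*Proof.* We have $p'=\sum(r_i-x)^{-2}=(f'/h)^2-f''/h$ and $|p''|\le2\sum|r_i-x|^{-3}\le2m^{-3}$. This gives (i) and (ii). Differentiating $\sigma=1/p$ twice gives (iii). For (iv), use $r_i-y=(r_i-x)(1-\gamma a_i)$. □

By (i), $h$ has a root in the direction of $\sigma$. We number the roots so that $r=r_1$ is the first one in that direction; then $a_1=\max a_i>0$. The step $\gamma\sigma$ *overshoots* if $\gamma|\sigma|>|r-x|$, that is, if $\gamma a_1>1$. In proofs we often assume $\sigma>0$, the other case following by reflection.

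Call $x\notin S$ *regular* if $f'(x)\ne0$ and $x$ has exactly one target. Only countably many points outside $S$ are not regular. A *cell* is a nonempty set consisting of all regular points with a given root $r$ and a given sign of $\sigma$.

**Lemma 2.2.** *Let $x\notin S$ and $f'(x)\ne0$. Every point strictly between $x$ and $r$ is regular, with the same target, the same sign of $\sigma$ and the same root $r$. Hence the cells are disjoint open intervals, and each has its root $r$ as an endpoint.*

*Proof.* Let $\sigma>0$. On $[x,r)$ the function $p$ is increasing, hence positive, so $f$ moves strictly monotonically from $f(x)$ to $c$. Each value strictly between $f(x)$ and $c$ has $c$ as its only nearest point in $C$. Cells are open because the target is locally constant near a regular point. □

**Definition 2.1.** Let $z_0:=\sqrt{3/2}$. The set $T$ consists of $S$ and of all $x\notin S$ such that $f'(x)\ne0$ and $z\le z_0$ for every target $c$. The last condition is equivalent to $(c-f(x))f''(x)\le\frac12f'(x)^2$. For a cell $J$ and $\gamma\in(0,1]$, put

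$$W_J:=J\setminus T,\qquad O_J^\gamma:=\{x\in W_J:\ \gamma\sigma\text{ overshoots}\}.$$

If all roots of $h$ lie on one side of $x$, then $z\le1$ by Lemma 2.1(i). Hence $W_J$ is empty when $J$ is unbounded, and $W_J\subseteq\operatorname{conv}S$ in all cases.

## 3. Convergence Analysis

We first show that $T$ is invariant and absorbs every step that does not overshoot.

**Lemma 3.1.** *Let $x\notin S$, $f'(x)\ne0$, $\gamma\in[1/3,1]$ and $y=x+\gamma\sigma$. Suppose that the step does not overshoot, or that $x\in T$. Then*

$$y\in T,\qquad \rho(y)\le e^{-1/3}\rho(x),\qquad \ell(y)\le\frac{4n}{4n+1}\,\ell(x).$$

*Proof.* Change the variable affinely so that $\sigma=1$ at $x$.

*Case 1: the step does not overshoot.* We may assume $y\ne r$. Then $\gamma a_i<1$ for all $i$, and $c$ is the only target of $y$. Lemma 2.1(iv) gives $\rho(y)/\rho(x)=\prod(1-\gamma a_i)\le e^{-\gamma}$. Since $z^2\ge1/n$ and $\gamma\ge1/3$, it also gives

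$$p(y)=1+\gamma\sum_i\frac{a_i^2}{1-\gamma a_i}\ge1+\frac{\gamma z^2}{1+\gamma z}\ge1+\frac1{4n}.$$

This is the bound on $\ell(y)$. Put $\bar m:=m(y)$. From $|m'|\le1$ we get $p(y)\ge1+\int_0^\gamma(\bar m+t)^{-2}dt$, and therefore

$$\frac1{z(y)}=\bar m\,p(y)\ge\bar m+\frac{\gamma}{\bar m+\gamma}\ge2\sqrt\gamma-\gamma\ge\frac2{\sqrt3}-\frac13>\frac1{z_0}.$$

Thus $y\in T$.

*Case 2: the step overshoots and $x\in T$.* Write $a_1=1+t$ and $v:=(\sum_{i\ge2}a_i^2)^{1/2}$. Then $t>0$ and $\sum_{i\ge2}a_i=-t$. From $z^2\le3/2$ we obtain

$$t<\tfrac14,\qquad v<1,\qquad 2t\le\tfrac12-v^2\le(1-v)^2.$$

Put $b:=a_1/(\gamma a_1-1)\ge1+1/t>5$. Then $t\le b/8$ and

$$\frac v{1-v}\le\frac{v(1-v)}{2t}\le\frac1{8t}\le\frac b8.$$

By Lemma 2.1(iv),

$$p(y)=-b-t+\gamma\sum_{i\ge2}\frac{a_i^2}{1-\gamma a_i},\qquad p'(y)=b^2+\sum_{i\ge2}\frac{a_i^2}{(1-\gamma a_i)^2}.$$

Hence $7b/8\le-p(y)\le9b/8$ and $b^2\le p'(y)\le65b^2/64$. So $p'(y)/p(y)^2$ lies in $[64/81,\,65/49]$. This implies $f'(y)\ne0$ and $|h(y)f''(y)|\le\frac12f'(y)^2$.

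Every target $c'$ of $y$ satisfies $|f(y)-c'|\le|h(y)|$. Therefore $y\in T$ and $\ell(y)\le8/(7b)<1/4$. Finally,

$$\frac{\rho(y)}{\rho(x)}\le(\gamma a_1-1)\prod_{i\ge2}(1-\gamma a_i)\le te^{t}<e^{-1/3}.\qquad\square$$

The remaining steps expand the length $\mathcal L$ by a factor greater than two, even when the target changes afterwards.

**Lemma 3.2.** *Let $J$ be a cell, $\gamma\in(0,1]$, and $N(x):=x+\gamma\sigma(x)$ on $J$.*

(i) *$W_J$ and $O_J^\gamma$ are open intervals, possibly empty, and $m\le\delta$ on $W_J$.*

(ii) *For $0\le\beta\le1/4$,*

$$\int_{W_J}\frac{dx}m\le2,\qquad\int_{W_J}(z^{2\beta}-1)\frac{dx}m\le24\beta,\qquad\int_{W_J}\log z\,\frac{dx}m\le6.$$

(iii) *On $O_J^\gamma$ we have $-z^2\le N'<0$ and*

$$\delta(N)\le\frac{|N'|\,\delta}{1+z},\qquad|N''|\,\delta(N)\le12(N')^2.$$

*Proof.* Let $\sigma>0$ on $J$, and put $u:=1/z=mp$. Then

$$u'=m'p+1/m\ge(1-u)/m.$$

So $u$ crosses the level $1/z_0$ at most once, and upwards. Thus $W_J$ is an initial part of $J$, on which $u$ increases and $dx/m\le du/(1-u)$. Since $1-1/z_0>1/6$, the three integrals in (ii) are at most $\log6$, $6\int_0^1(u^{-2\beta}-1)\,du$ and $6\int_0^1\log(1/u)\,du$. This proves (ii).

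Write $p=1/(r-x)+\psi$, where $\psi$ is increasing on $J$. The step overshoots exactly when $(r-x)\psi(x)<\gamma-1$. This forces $\psi(x)<0$, so the inequality persists to the left of $x$. Hence $O_J^\gamma$ is also an initial part of $J$.

On $W_J$ we have $z>1$, so $hf''<0$. For every $c'\in C$ and every root $r'$ of $f-c'$, it follows that

$$\frac1{(r'-x)^2}\le\frac{(f')^2}{(f-c')^2}-\frac{f''}{f-c'}\le\frac{(f')^2}{\rho^2}+\frac{|f''|}\rho=\frac1{m^2}.$$

Thus $m\le\delta$, which completes (i).

On $O_J^\gamma$ we have $\gamma z\ge\gamma a_1>1$. Hence $N'=1-\gamma z^2<0$ and

$$|N'|\ge(1+z)(\gamma z-1),\qquad |N'|\ge\gamma z^2(1-1/z)\ge\gamma z^2/6.$$

Because $|r-x|\ge m$,

$$\delta(N)\le|N-r|\le m(\gamma z-1)\le\frac{m|N'|}{1+z}.$$

Together with $m\le\delta$, this gives the bound on $\delta(N)$. With Lemma 2.1(iii), it gives $|N''|\delta(N)\le2\gamma z^2|N'|\le12(N')^2$. □

In particular, for every interval $U\subseteq O_J^\gamma$,

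$$\mathcal L(U)\le\tfrac12\mathcal L(N(U)),\qquad\operatorname*{osc}_U\,\log|N'|\le12\,\mathcal L(N(U)). \tag{3.1}$$

### 3.1. Uniform Convergence Estimates

Let $\gamma_k\in[1/3,1]$ for all $k$, and fix a bounded cell $J_0$. Let $E_k$ be the set of $x_0\in J_0$ whose iterates satisfy $x_j\in\bigcup_JO_J^{\gamma_j}$ for $0\le j\le k$. For these points the iterates $x_j=\Psi_j(x_0)$, $j\le k+1$, are uniquely determined.

A *$k$-cylinder* is a nonempty subset of $E_k$ obtained by prescribing the cells of $x_0,\dots,x_k$. By Lemma 3.2 and induction, it is an open interval on which $\Psi_0,\dots,\Psi_{k+1}$ are smooth with nonvanishing derivatives. For $0\le\beta\le1/10$ and a $k$-cylinder $I$, put

$$Z(I):=\sup_I\ \delta(\Psi_k)\,|\Psi_k'|^{\beta-1},\qquad Z_k:=\sum_IZ(I),\qquad M_k:=\int_{E_k}|\Psi_k'|^\beta dx.$$

If $\Psi_k(I)\subseteq J$ and $g\ge0$, a change of variable gives

$$\int_Ig(\Psi_k)\,|\Psi_k'|^\beta dx\le Z(I)\int_{W_J}\frac{g}{\delta}\,dx. \tag{3.2}$$

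**Lemma 3.3.** *There are absolute constants $K_0\ge1$, $\lambda\in(0,1)$ and $\beta_0\in(0,1/10]$ such that $Z_k\le K_0\lambda^k|J_0|$ for all $k$ and all $\beta\in[0,\beta_0]$.*

*Proof.* By (3.2), Lemma 3.2 and $|N'|\le z^2$,

$$M_k\le2Z_k,\qquad\int_{E_k}|\Psi_{k+1}'|^\beta dx\le M_k+24\beta Z_k. \tag{3.3}$$

Let $I$ be a $k$-cylinder, and let $V$ be the interval $\Psi_{k+1}(I)$. Each $(k+1)$-cylinder $I'\subseteq I$ is the preimage in $I$ of $O:=O_J^{\gamma_{k+1}}$ for some cell $J$, with root $r$. Call $I'$ *inner* if $r\in\overline V$, and *outer* otherwise.

If $I'$ is outer, then $J$ contains an endpoint of $V$. So $I$ contains at most two outer cylinders. By Lemma 3.2(iii), each of them satisfies

$$Z(I')\le Z(I)\sup_{z\ge z_0}\frac{z^{1/5}}{1+z}=\frac{z_0^{1/5}}{1+z_0}Z(I)\le0.47\,Z(I). \tag{3.4}$$

Now let $I'$ be inner, and let $w$ be the endpoint of $O$ nearer to $r$. Since $\mathcal L(O)\le2$, we have $w\ne r$. Since $\delta$ is 1-Lipschitz, we also have $\delta\le e^2\delta(w)$ on $O$.

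Let $B$ be the closed interval of length $\delta(w)/2$ that starts at $w$ and points towards $r$. Then $B\subseteq J\setminus O$ and $\mathcal L(B)\le1$. Moreover $B\subseteq V$, because $V$ meets $O$ and $r\in\overline V$.

Thus $U:=(V\cap O)\cup B$ is a subinterval of $V$ with $\mathcal L(U)\le3$. Let $U'$ and $B'$ be the preimages of $U$ and $B$ in $I$. By (3.1), $\mathcal L(\Psi_j(U'))\le3\cdot2^{j-k-1}$ for $j\le k+1$. By (3.1) again and the chain rule, $\log|\Psi_{k+1}'|$ oscillates by at most $72$ on $U'$. Consequently, with $A:=2e^{74}$,

$$Z(I')\le e^{74}\,\delta(w)\inf_{U'}|\Psi_{k+1}'|^{\beta-1}\le A\int_{B'}|\Psi_{k+1}'|^\beta dx. \tag{3.5}$$

The sets $B'$ belonging to different inner cylinders are disjoint and lie in $E_k\setminus E_{k+1}$. Summing (3.4) and (3.5), and then using (3.3), we obtain

$$Z_{k+1}+AM_{k+1}\le0.94\,Z_k+A\int_{E_k}|\Psi_{k+1}'|^\beta dx\le(0.94+24A\beta)Z_k+AM_k.$$

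Take $\beta_0:=1/(2400A)$ and put $\Phi_k:=Z_k+AM_k$. For $\beta\le\beta_0$ we get $\Phi_{k+1}\le\Phi_k-Z_k/20$, while $\Phi_k\le(1+2A)Z_k$ by (3.3). Hence $\Phi_{k+1}\le\lambda\Phi_k$ with $\lambda:=1-1/(20(1+2A))$. Finally, $\Phi_0\le(1+A)|J_0|$. □

**Theorem 3.1.** *There are absolute constants $K$, $\lambda<1$ and $\beta_0>0$ with the following property. Assume (H), $\eta=1$ and $0\le\theta_k\le2/3$ for all $k$. For $x_0$ outside a countable set, the iterates of Algorithm 1.1 exist and are unique until they enter $T$. Let $\tau(x_0)\le\infty$ be the entrance time.*

(i) *If $\tau<\infty$, the algorithm never breaks down and every generated sequence converges to some $x^*\in S$. For $k\ge\tau$,*

$$\rho(x_{k+1})\le e^{-1/3}\rho(x_k),\qquad|x_k-x^*|\le(4n+1)\Big(\frac{4n}{4n+1}\Big)^{k-\tau}\ell(x_\tau).$$

(ii) *For all solutions $\xi<\xi'$ and all $k\ge0$,*

$$\big|\{x_0\in[\xi,\xi']:\ \tau(x_0)>k\}\big|\le K\lambda^k(\xi'-\xi).$$

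(iii) *The set $\{\tau=\infty\}$ has measure zero. If $C$ is finite, its Hausdorff dimension is at most $1-\beta_0$.*

*Proof.* Discard the nonregular points outside $T$. Also discard, for every $J_0$ and $k$, the points of $E_k$ that $\Psi_{k+1}$ sends to such a point. There are countably many cylinders and $\Psi_{k+1}$ is injective on each, so the discarded set is countable.

For any other $x_0$, Lemma 3.1 and induction show that every iterate before time $\tau$ is regular. They also show that

$$\tau(x_0)>k+1\ \Longrightarrow\ x_0\in E_k,$$

where $E_k$ is formed with the cell $J_0$ containing $x_0$. This cell is bounded because $W_{J_0}\ne\emptyset$.

Assertion (i) follows by iterating Lemma 3.1, since $|s_k|\le\ell(x_k)$ and $\rho$ is continuous.

Taking $\beta=0$ in (3.3) and Lemma 3.3 gives $|E_k|\le2K_0\lambda^k|J_0|$. Every cell that meets $[\xi,\xi']$ is contained in it. Summing over these cells proves (ii) with $K:=2K_0/\lambda$. There are countably many cells, so $\{\tau=\infty\}$ is null.

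If $C$ is finite, there are finitely many cells. Since $\mathcal L(W_J)\le2$, there is $\delta_0>0$ such that $\delta\ge\delta_0$ on every $W_J$. A $k$-cylinder satisfies $|I|\le2\sup_I\delta(\Psi_k)/|\Psi_k'|$. With $\beta=\beta_0$, this yields

$$\sum_I|I|^{1-\beta_0}\le2\delta_0^{-\beta_0}Z_k\longrightarrow0\qquad(k\to\infty).$$

Hence $\bigcap_kE_k$ has zero $(1-\beta_0)$-dimensional Hausdorff measure. □

The first corollary covers forcing terms that tend to zero, as in [11, Section 4.1].

**Corollary 3.1.** *Assume (H), $\eta=1$, and $\theta_k\le2/3$ for all large $k$. For almost every $x_0$, the algorithm never breaks down and every generated sequence converges to a solution.*

*Proof.* On each cell, a step is given by a nonconstant rational function, so preimages of null sets are null. The nonregular points outside $S$ are countable. We may therefore skip finitely many steps and apply Theorem 3.1. □

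The second corollary bounds the average cost independently of the separation of the solutions.

**Corollary 3.2.** *In Theorem 3.1, let $C$ be bounded, let $D:=\operatorname{diam}S>0$, and let $0<\varepsilon\le1/2$. Choose $x_0$ uniformly in $\operatorname{conv}S$. There is a random index $k_\varepsilon$, with mean at most an absolute constant times $n\log(n/\varepsilon)$, such that almost surely $|x_k-x^*|\le\varepsilon D$ for all $k\ge k_\varepsilon$.*

*Proof.* Define $\zeta\ge1$ by $\log\zeta:=\sum_k\mathbf 1_{E_k}\log z(x_k)$. By (3.2) with $\beta=0$ and Lemmas 3.2(ii) and 3.3, the mean of $\log\zeta$ is at most $6K_0/(1-\lambda)$. The mean of $\tau$ is at most $K/(1-\lambda)$.

All iterates before time $\tau$ lie in $\operatorname{conv}S$. If $x_\tau$ does not, then the preceding step overshoots and has length at most $zm\le\zeta D$. In both cases $x_\tau$ is within $2\zeta D$ of every solution. Hence $\ell(x_\tau)\le2z_0\zeta D\le3\zeta D$. By Theorem 3.1(i), we may take

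$$k_\varepsilon:=\tau+\big\lceil(4n+1)\log\big(3(4n+1)\zeta/\varepsilon\big)\big\rceil.\qquad\square$$

### 3.2. An Explicit Rate

The next theorem includes the classical Newton method.

**Theorem 3.2.** *Assume (H), $\eta=1$ and $\theta_k\equiv0$, and let $C$ be a point or a compact interval. Summing over the bounded components $G$ of $\mathbb R\setminus S$, we have*

$$\sum_G\frac{|\{x_0\in G:\ \tau(x_0)>k+1\}|}{|G|}\le4(n-1)(0.95)^k.$$

*Proof.* Here $E_k$ denotes the union over all starting cells, so that $E_{k+1}=E_0\cap N^{-1}(E_k)$. Put $\mu(E):=\int_Edx/m$.

On each $G$ the target is constant, and both endpoints of $G$ are roots of $h$. There are at most $n-1$ such components, each containing at most two cells. Hence $\mu(E_0)\le4(n-1)$. Since $m\le|G|$ on $G$, it suffices to prove $\mu(E_{k+1})\le0.95\,\mu(E_k)$. By a change of variable, this follows from

$$\sum_{x\in E_0,\ N(x)=y}\frac1{m(x)|N'(x)|}\le\frac{0.95}{m(y)}\qquad(y\in E_0). \tag{3.6}$$

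Let $x<y$ be one of these preimages, lying in $G=(x-\alpha',x+\alpha)$. Then $y-x=zm>\alpha$ and $|N'|=z^2-1$. The numbers $v:=m/\alpha$ and $w:=m/\alpha'$ satisfy $v^2+w^2\le1$. Direct integration gives

$$\frac1{m|N'|}=\kappa\int_G\frac{dt}{(y-t)^2},\qquad\kappa:=\frac{zv-1}{z-1}\cdot\frac{zw+1}{z+1}\cdot\frac1{v+w}\le\frac{v(0.45+0.55w)}{v+w},$$

where we used $v\le1$ and $1/(1+z_0)<0.45$.

We claim that $\kappa\le0.475$. It suffices to check that $w(0.55v-0.475)\le0.025v$, which is clear for $v\le0.86$. For $v>0.86$, the inequality $v\le1-w^2/2$ bounds the left side by $0.075w-0.275w^3<0.016$, which is enough.

Preimages with $x>y$ are treated symmetrically. Each $G$ contains at most one preimage of $y$, and such a $G$ lies at distance at least $\delta(y)$ from $y$. The sum in (3.6) is therefore at most

$$0.475\int_{|t-y|\ge\delta(y)}\frac{dt}{(y-t)^2}=\frac{0.95}{\delta(y)}\le\frac{0.95}{m(y)}.\qquad\square$$

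## 4. Application and Examples

### 4.1. Application to Quadratic Branches

In degree two the branches need not be parallel, and longer steps are allowed.

**Theorem 4.1.** *Let $f$ be a real quadratic polynomial, and let $F(x)=\{g_i(x)\}$ for finitely many real affine functions $g_i$. Suppose that each $f+g_i$ has real roots and that $\theta_k\equiv0$. If $1\le\eta<2$ and $\Lambda_0(x_0)\ne\emptyset$, then the algorithm never breaks down, and every generated sequence converges to a solution with $|s_{k+1}|\le(\eta/2)|s_k|$. For every $\eta\ge2$ there is a problem of this class with a periodic, nonconvergent generated sequence.*

*Proof.* Away from the solutions, the elements of $\Lambda_k(x)$ are the Newton steps of the branches $f+g_i$. After a translation, the branch used at step $k$ is $\alpha(u^2-\Delta)$, where $\Delta\ge0$, $\alpha$ is the leading coefficient of $f$, and the current point is $u\ne0$.

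The new point is $u_+=(u^2+\Delta)/(2u)\ne0$, and the branch takes the value $\alpha s_k^2$ there. Its next Newton step has length

$$\frac{s_k^2}{2|u_+|}=\frac{|u^2-\Delta|}{2(u^2+\Delta)}\,|s_k|\le\frac{|s_k|}2.$$

Thus $|s_{k+1}|\le(\eta/2)|s_k|$ and $\rho(x_{k+1})\le|\alpha|s_k^2$, which proves convergence.

For the last assertion, take $f(x)=x^2$ and $F(x)=\{1-2x,\,1+2x\}$. Then $\Lambda_k(\pm1/3)=\{\pm1/3,\mp2/3\}$, so for $\eta\ge2$ the sequence may alternate between $1/3$ and $-1/3$. □

In the example of [11] the two branches have different vertices, so $\Lambda_0(x_0)$ is never empty. With exact steps and $\eta<2$, every sequence from every real starting point therefore converges. The value $\eta=3$ used in [11] is not covered.

### 4.2. Examples

Both examples use $f(x)=x^3-3x$, whose critical values are $\pm2$, and both satisfy (H).

**Example 4.1.** *Let $C=[-1,1]$ and $\theta_k\equiv\theta\in[0,2/3]$. For every $\eta>1$ there is an open interval of starting points from which Algorithm 1.1 can generate a nonconvergent sequence.*

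*Proof.* Let $r\in(0,1)$ satisfy $f(r)=-1$. On the cell $(r,1)$, the shortest step is $N(x)-x<0$, where $N=x+(1-\theta)\sigma$. The function $N(x)+x$ tends to $2r$ at $r$ and to $-\infty$ at $1$. So $N(\xi)=-\xi$ for some $\xi\in(r,1)$. Since $f$ is odd and $C$ is symmetric, shortest steps cycle between $\pm\xi$.

The step from $\xi$ overshoots, so $N'(\xi)=1-(1-\theta)z^2<0$. For $x\in(r,1)$, the set $\Lambda_k(x)$ is an interval of length at least $2/3$ with right endpoint $N(x)-x$. Hence $s:=-\xi-x$ belongs to $\Lambda_k(x)$ when $x$ is slightly smaller than $\xi$. Moreover $|s|/d(0,\Lambda_k(x))\to1$ as $x\to\xi$. From all such $x$ close enough to $\xi$, Step 3 permits a jump onto the cycle. □

**Example 4.2.** *Let $C=\{0\}$ and $\eta=1$. There is $\bar\theta<1$ such that, with forcing terms $\bar\theta,0,\bar\theta,0,\dots$, the method fails to converge from an open interval of starting points.*

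*Proof.* Write $N_\gamma:=x+\gamma\sigma$, so that $N_1(y)=2y^3/(3y^2-3)$. For $\xi\in(0,1)$ we have $z(\xi)>1$. Put $\gamma:=z(\xi)^{-2}$ and $y(\xi):=N_\gamma(\xi)=\xi-m(\xi)/z(\xi)$. Since $m(\xi)\le\xi$, we have $0<y(\xi)<\xi$.

At $\xi=1/2$ we get $N_1(y(\xi))>-1/9>-\xi$. As $\xi\to1$, we have $y(\xi)\to1$ and $N_1(y(\xi))\to-\infty$. Thus $N_1(y(\xi))=-\xi$ for some $\xi\in(1/2,1)$.

Fix this $\xi$ and its $\gamma$, and let $\bar\theta:=1-\gamma$. The odd map $N_1\circ N_\gamma$ interchanges $\pm\xi$. Its derivative vanishes there, because $N_\gamma'(\xi)=1-\gamma z(\xi)^2=0$. This cycle therefore attracts a neighbourhood of $\xi$. □

Example 4.2 contrasts with the local theory [4], in which $\sup_k\theta_k<1$ suffices.

## 5. Concluding Remarks

Under (H), with shortest steps and forcing terms at most $2/3$, switching between branches does not destroy convergence almost everywhere. The irregular initial phase has an exponential tail with absolute constants, and for finite $C$ the exceptional set has dimension bounded away from one. The condition $\eta=1$ cannot be relaxed under (H), and $2/3$ cannot be replaced by an arbitrary number below one.

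Three questions remain open. We have not found the best bound on the forcing terms, or the supremum of the dimensions of the exceptional sets. We also do not know whether shortest steps converge almost everywhere for nonparallel affine branches when $n\ge3$. In that case the shortest step need not belong to the branch with the smallest residual, and Lemmas 3.1 and 3.2 both use this property.
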